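# Linear-shaped partition problems with totally unimodular shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time $O(\log^6(np))$-approximation algorithm for partitioning $n$ elements into $p$ parts with nonnegative linear profits, when the part sizes are governed by a totally unimodular system. It follows from a randomized polynomial-time polylogarithmic approximation for maximizing a nonnegative monotone submodular function over the $\{0,1\}$-solutions of any totally unimodular system. Unless NP has randomized quasi-polynomial algorithms, a nearly logarithmic loss is unavoidable, and no polylogarithmic ratio is possible for general convex sets of part sizes.

## 1. Partition problems with convex shape sets

In a *shaped partition problem*, $n$ vectors are split into $p$ parts, the list of part sizes must come from a prescribed set, and the objective depends on the sums of the parts. For convex objectives the problem is solvable in polynomial time when the dimension and $p$ are fixed [12]. Hwang, Onn and Rothblum [13] let both vary, took the objective to be linear, and asked which sets of sizes remain tractable. This article shows that, for nonnegative profits, total unimodularity of the size constraints suffices for a polylogarithmic approximation in polynomial time, whereas convexity alone does not, under a standard complexity assumption. We first fix notation.

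The *shape* of an ordered partition $\pi=(\pi_1,\dots,\pi_p)$ of $[n]$ is $|\pi|:=(|\pi_1|,\dots,|\pi_p|)$. It lies in $\mathbb N^p_n:=\{\lambda\in\mathbb N^p:\mathbf 1^{\mathrm T}\lambda=n\}$. A shape set $\Lambda\subseteq\mathbb N_n^p$ is *convex* if $\Lambda=\mathbb N^p_n\cap\operatorname{conv}(\Lambda)$. If the vectors are the columns of $A\in\mathbb Q^{d\times n}$ and the functional is $C\in\mathbb Q^{d\times p}$, then placing element $j$ in part $k$ earns $W_{j,k}$, where $W:=A^{\mathrm T}C$.

**Linear-shaped partition problem** Given $W\in\mathbb Q^{n\times p}$ and a nonempty $\Lambda\subseteq\mathbb N^p_n$, find a partition $\pi$ with $|\pi|\in\Lambda$ maximizing $\sum_k\sum_{j\in\pi_k}W_{j,k}$.

For $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$, the problem is solved in [13] when a matrix coupling $U$ with the assignment constraints is totally unimodular. The weaker condition that $a(U):=[\mathbf 1\ U^{\mathrm T}]^{\mathrm T}$ be totally unimodular yields a description of $\operatorname{conv}(\Lambda)$, but Example 1 of [13] shows that their linear program may then fail. Theorem 1 below treats submodular maximization over all totally unimodular systems, and gives the following under the weaker condition.

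**Corollary 1.** *Let $W\ge0$ and $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$, with $u$ integer and $a(U)$ totally unimodular. Then the linear-shaped partition problem can be approximated within a factor $O(\log^6(np))$ in randomized polynomial time.*

For arbitrary $W$, the guarantee applies to the excess over $\sum_j\min_kW_{j,k}$. The next statement limits what can be improved.

**Proposition 1.** *Fix $\varepsilon>0$ and suppose that NP has no randomized quasi-polynomial algorithms. Even for $\{0,1\}$-valued $W$, no randomized polynomial-time algorithm achieves the ratio*

1. *$\log^{1-\varepsilon}(np)$ for the shape sets of Corollary 1;*
2. *$2^{\log^{1-\varepsilon}(np)}$ for convex shape sets given by an inequality description of $\operatorname{conv}(\Lambda)$.*

The article [13] asks whether convex shape sets are tractable when presented by inequalities or by a separation oracle. Part 2 answers both questions negatively, even for approximation. Bruggmann and Zenklusen [2] proved a related lower bound for submodular maximization with a linear optimization oracle.

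The closest algorithmic work concerns walks in digraphs. Chekuri and Pál [3] gave a logarithmic approximation for submodular orienteering in quasi-polynomial time. In polynomial time, the ratio was recently reduced to every fixed power of the input size [16], then to a subpolynomial [15], and then to a logarithm [10]. Such results transfer to bipartite perfect matchings [4], where [10] gives a better ratio than ours. We know of no published subpolynomial ratio for general totally unimodular systems.

By Seymour's theorem [18], such systems are built essentially from path problems and cut problems, which can be arranged in logarithmically many nested levels. Using approximation algorithms as black boxes would multiply both the ratios and the running times over these levels. Section 2 avoids both effects. It gives routines for paths and for directed cuts that call each subroutine only once and whose losses essentially add up. Section 3 assembles them.

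The degree of our running time is large, and the ratio is probably not optimal. Two questions remain.

- Is the ratio $O(\log(np))$ attainable in Corollary 1?
- Can the algorithm be made deterministic?

## 2. Optimization over paths and directed cuts

Fix a set $E$ of size $N\ge2$, a monotone submodular function $f$ on $E$ with $f(\emptyset)=0$, and positive costs $c\in\mathbb Q^E$. Write $f(R\mid X):=f(R\cup X)-f(X)$. A vector $R\in\mathbb N^E$ stands for its support in unions and in arguments of $f$, while $c(R):=\sum_ec_eR_e$.

For the analysis only, fix a linearly ordered set $O\subseteq E$. For $e\in O$ put $a_e(X):=f(e\mid X\cup\{e'\in O:e'<e\})$. These numbers are nonincreasing in $X$, are at most $f(e\mid X)$, and sum to $f(O\mid X)$. Hence, for $X\subseteq X'$ and nonnegative $\varphi\in\mathbb Q^O$,

$$0\le\sum_e\varphi_e\bigl(a_e(X)-a_e(X')\bigr)\le\|\varphi\|_\infty\, f(X'\mid X).\tag{1}$$

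For a random set $X$ let $b(\varphi,X):=\mathbb E\sum_e\varphi_ea_e(X)$.

**Routines and networks** A *routine* is called with a sampler for a random set $X\subseteq E$, its *context*. As in [3], the context represents what has already been collected. The routine returns a sampler for a random $R\in\mathbb N^E$, drawn independently of $X$, together with its mean cost $\bar c:=\mathbb E\,c(R)$. The *gain* of the call is $\gamma:=\mathbb E f(R\mid X)$. Its *deficit at rate $\alpha$* is

$$\Delta(\varphi):=b(\varphi,X)-(\alpha\gamma-\bar c).$$

A *network* is a digraph with terminals $s,t$ in which every arc $e$ has a routine and a *default* vector in $\mathbb N^E$, of cost $d_e$. An *answer* of an arc is its default or a vector that its routine may produce.

We build a routine for a network from the routines of its arcs. We write $\Delta_e$ for the deficit of the call to arc $e$ at rate $\alpha$. We write $\Delta'$ for the deficit of the new routine at rate

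$$\alpha':=\frac{\alpha+\kappa\,\varepsilon^{-1}\log^4N}{1-\varepsilon},\tag{2}$$

where $0<\varepsilon\le1/2$ and $\kappa$ is a sufficiently large constant. An additive error $\delta>0$ is allowed.

We assume that $f(E)$, $\alpha$, $1/\varepsilon$, $1/\delta$, the size of the network and the costs of all answers are bounded by a known polynomial in $N$. The expectations we need can then be estimated by sampling, with inverse polynomial error and exponentially small failure probability. All statements are conditional on these estimates being accurate. Each routine below makes polynomially many steps and draws. Each sampler that it builds draws at most once from each sampler that it has received.

**Lemma 1.** *Let a network have arcs $1,\dots,m$ and contain an $s$–$t$ walk. There is a routine that calls each arc at most once, produces only sums of answers along $s$–$t$ walks, and has the following property. For every $s$–$t$ walk with arcs $j_1<\dots<j_k$, in this order, and all $\varphi_1,\dots,\varphi_k\ge0$ with $\sum_r\varphi_r\le\mathbf 1$,*

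$$\Delta'\Bigl(\sum_r\varphi_r\Bigr)\le\sum_r\bigl(\Delta_{j_r}(\varphi_r)+\varepsilon d_{j_r}\bigr)+\delta.$$

**Proof.** Discard arcs that cannot be reached from $s$. Add a dummy loop $0$ at $s$ and a dummy loop $m+1$ at $t$. Call $i<j$ a *predecessor* of $j$ if the tail of $j$ can be reached from the head of $i$. The *link* from $i$ to $j$ is the sum of the defaults on a cheapest such path.

For $j=1,\dots,m+1$ in turn we choose a distribution $\mu_j$ on the predecessors of $j$. It defines a random *prefix* of $j$: draw $i$ from $\mu_j$, and add a prefix of $i$, a sample $R_i$ from the routine of $i$, and the link from $i$ to $j$. The prefix of $0$ and $R_0$ are zero. The arcs $i\ge1$ drawn in this recursion are *selected*.

Once $\mu_j$ is chosen, with $j\le m$, call arc $j$. Its context $X_j$ consists of $X$ and the samples of the arcs selected in a prefix of $j$. Let $\gamma_j,\bar c_j$ be the gain and mean cost of this call. Compute $\hat\gamma_j\in[\gamma_j,\gamma_j+\delta_0]$, where $\delta_0$ is a small inverse polynomial. The routine returns the prefix of $m+1$.

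To choose $\mu_j$, let $q_i$ be the probability that $i$ is selected in a prefix of $j$. Both $q$ and the mean cost of the prefix are linear in $\mu_j$. Put

$$\eta(q):=-q\ln q,\qquad T:=\lceil\log_2(m+1)\rceil,\qquad \beta:=4(T+1)^2/\varepsilon.$$

Take $\mu_j$ to maximize, within $\delta_0$, the concave *score*

$$\sum_{1\le i<j}\hat\gamma_i\bigl(\alpha q_i+\beta\eta(q_i)\bigr)-(\text{mean cost of the prefix}).$$

Let $S_j$ and $q^j$ be the resulting score and probabilities. Put $S_0:=0$, $q^0:=0$ and $S:=S_{m+1}$.

Given that $i$ is selected, the arcs selected before it are distributed as in a prefix of $i$. So the gain $\gamma$ of the new routine is at least $\sum_iq_i^{m+1}\gamma_i$. Since $\eta(q)\le q\ln(1/\delta_0)+\delta_0$, we obtain, for small enough $\delta_0$,

$$(1+\varepsilon)S\le\alpha'\gamma-\bar c+\delta/2.\tag{3}$$

Now take a walk as in the statement. Put $j_0:=0$, $j_{k+1}:=m+1$ and $d:=\sum_rd_{j_r}$. The point mass on $j_r$ is a candidate for $\mu_{j_{r+1}}$, its link is zero, and $\eta(0)=\eta(1)=0$. Summing over $r$ gives

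$$S+(k+1)\delta_0\ge\sum_r(\alpha\gamma_{j_r}-\bar c_{j_r})=\sum_r\bigl(b(\varphi_r,X_{j_r})-\Delta_{j_r}(\varphi_r)\bigr).\tag{4}$$

Telescoping along the selected arcs and applying (1), we also have

$$\begin{aligned}\sum_r\bigl(b(\varphi_r,X)-b(\varphi_r,X_{j_r})\bigr)&=\sum_i\sum_rq_i^{j_r}\bigl(b(\varphi_r,X_i)-b(\varphi_r,X_i\cup R_i)\bigr)\\&\le\sum_i\hat\gamma_i\max_rq_i^{j_r}.\end{aligned}\tag{5}$$

The entropy term in the score controls the last sum. Since $\eta''(q)=-1/q$,

$$\eta\Bigl(\frac{q+q'}2\Bigr)-\frac{\eta(q)+\eta(q')}2\ge\frac{(q-q')^2}{8\max(q,q')}\ge\frac{(\sqrt q-\sqrt{q'})^2}8 .$$

Let $r<r'$, and let $\mu_0$ be the point mass on $0$. Then $\mu_{j_r}$ is a candidate for $\mu_{j_{r'}}$. Its extra cost is at most $d(r,r')$, the default cost of the walk between the tails of $j_r$ and $j_{r'}$. Comparing $\mu_{j_{r'}}$ with the average of the two distributions yields

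$$\frac\beta4\sum_i\hat\gamma_i\Bigl(\sqrt{q_i^{j_{r'}}}-\sqrt{q_i^{j_r}}\Bigr)^2\le S_{j_{r'}}-S_{j_r}+d(r,r')+2\delta_0.\tag{6}$$

We finish with the Rademacher–Menshov chaining argument. Extend the sequence $(j_r)$ to $0\le r\le2^T$ by repeating its last term. For each of the $T+1$ dyadic lengths, the right-hand sides of (6) over the dyadic intervals of that length sum to at most $S+d+2^{T+1}\delta_0$. Each $\sqrt{q_i^{j_r}}$ is a sum of increments over at most $T+1$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$\sum_i\hat\gamma_i\max_rq_i^{j_r}\le\frac{4(T+1)^2}\beta\,(S+d+2^{T+1}\delta_0)=\varepsilon(S+d+2^{T+1}\delta_0).$$

Together with (3)–(5), this proves the lemma. □

For cuts we need a fact about partial orders. Its proof groups elements by the number of elements below them, in the spirit of Fox [7], and samples at the matching rate, as in Valiant and Vazirani [21]. A subset of a poset is *connected* if its comparability graph is connected.

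**Lemma 2.** *Let $Q$ be a poset with at most $m$ elements, and let $l:=\lceil\log_24m\rceil$ and $L:=8l^2$. One can find, in randomized polynomial time, a nondecreasing map $\psi:Q\to\{0,\dots,L-1\}$ such that every connected set on which $\psi$ is constant has a lower bound and an upper bound in $Q$.*

**Proof.** Let $D(z):=\{z':z'\le z\}$ and $i(z):=\lfloor\log_2|D(z)|\rfloor<l$. Form $Q_i$ by taking each element independently with probability $\min(1,l/2^i)$, and put $r(z):=|D(z)\cap Q_{i(z)}|$. Then $\Pr[r(z)=0]\le2^{-l}$. Also $\mathbb E\,2^{r(z)}\le e^{2l}\le8^l$, so $\Pr[r(z)\ge4l]\le2^{-l}$. With probability at least $1/2$ we therefore have $1\le r(z)<4l$ for all $z$. Repeat until this holds.

The map $\psi^-(z):=4l\,i(z)+r(z)$ is nondecreasing, with values strictly between $0$ and $4l^2$. Comparable elements with equal $\psi^-$ have the same nonempty set $D(z)\cap Q_{i(z)}$. So a connected set with constant $\psi^-$ has a lower bound. The reversed order gives a nonincreasing map $\psi^+$ that provides upper bounds. Take $\psi:=\psi^-+4l^2-\psi^+$. If $\psi$ is constant on a connected set, then so are $\psi^-$ and $\psi^+$. □

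Consider now an acyclic network with $s\ne t$ in which every vertex lies on an $s$–$t$ path. A vertex set $Y$ is *closed* if $s\in Y$, $t\notin Y$ and no arc enters $Y$. Its *cut* is the set of arcs leaving it.

Let $\Omega$ be the polytope of pairs $(h,\zeta)$ in which $1/N\le\zeta\le1$ and $h$ is a vertex function, nondecreasing along arcs, with $h_s=0$ and $h_t=1$. For $e=(u,v)$ write $x_e(h):=h_v-h_u$. A list of $k\le N$ closed sets determines a point $\omega^*=(h^*,1/k)\in\Omega$, where $h^*_v$ is the fraction of the sets that miss $v$. Then $x_e^*:=x_e(h^*)$ is the fraction of their cuts that contain $e$.

The next routine works from a guess $\omega$ of $\omega^*$. It reports a linear function that will be used to correct the guess.

**Lemma 3.** *For every $\omega\in\Omega$ there is a routine that calls each arc once and produces only sums of answers over cuts of closed sets. Each call also yields a linear function $\Phi$ with polynomially bounded coefficients and the following property. For every list of $k\le N$ closed sets and all $\varphi_e\ge0$ with $k\sum_ex_e^*\varphi_e\le\mathbf 1$,*

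$$\Delta'\Bigl(\sum_ex^*_e\varphi_e\Bigr)\le\sum_ex_e^*\bigl(\Delta_e(\varphi_e)+\varepsilon d_e\bigr)+\frac\varepsilon k\sum_ed_e+\Phi(\omega^*)-\Phi(\omega)+\delta.$$

**Proof.** Write $\omega=(h,\zeta)$ and $x_e:=x_e(h)$. Let the network have $\nu$ vertices and $m$ arcs. Let $M=2^T>32\nu N/\varepsilon$ be a sufficiently large, polynomially bounded power of two. Let $L$ be given by Lemma 2 for $\nu+mM$ elements, and put $\Gamma:=\lceil16TL/\varepsilon\rceil$.

Call an integer $j\ge0$ *fine* if $\Gamma2^j\le\zeta M$, and let $J\le T$ be the number of fine integers. Put

$$\rho:=1+JL/\Gamma,\qquad M':=(1-\varepsilon\zeta/4)M/\rho .$$

Then $(1-\varepsilon)M\le M'\le M$.

*Heights.* Number the vertices $0,\dots,\nu-1$ in topological order, and let $H_0(v)$ be $\lfloor M'h_v\rfloor$ plus twice the number of $v$. Subdivide each arc $e=(u,v)$ by $m_e:=H_0(v)-H_0(u)-1$ new points, its *pieces*. Extend $H_0$ so that it grows by one at each step. Then

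$$M'x_e<m_e<M'x_e+2\nu.\tag{7}$$

Let $Q$ consist of the pieces and the vertices other than $s,t$, ordered by reachability.

For each fine $j$, split $Q$ into *slabs* according to $\lfloor H_0/(\Gamma2^j)\rfloor$, and apply Lemma 2 within each slab. With $\psi$ the resulting map, define

$$\psi_j:=L\lfloor H_0/(\Gamma2^j)\rfloor+\psi,\qquad H:=H_0+\sum_{j\text{ fine}}2^j\psi_j .$$

Each $\psi_j$ is nondecreasing, so $H$ is strictly increasing. From $|2^j\psi_j-LH_0/\Gamma|\le L2^j$ we get $|H-\rho H_0|\le\varepsilon\zeta M/8$. As $4\nu<\varepsilon\zeta M/8$, it follows that $0\le H<M$ on $Q$, and that

$$|H(v)-Mh_v|\le\varepsilon\zeta M/2\quad\text{for all vertices }v\in Q.\tag{8}$$

For $j<T$, the *blocks* of level $j$ are the connected components of the sets on which $\lfloor H/2^j\rfloor$ takes a given value. The only block of level $T$ is $Q$. The blocks form a tree, and those of level $0$ are single points.

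Let $B$ be a block of fine level $j$. Comparable points of $B$ have equal $\psi_j$, since otherwise their values of $H$ would differ by at least $2^j$. Thus $B$ lies in one slab and has a lower and an upper bound there. Fix a directed path $\Pi_B$ from the lower bound to the upper bound. It has at most $\Gamma2^j$ points.

*Rounding.* We round independently down the tree of blocks, much as in [8]. Toss a fair coin for every block of positive level. For $z\in Q$, let $\theta_z\in\{0,\dots,M-1\}$ have as its binary digit of weight $2^{j-1}$ the coin of the level-$j$ block containing $z$. We claim that

$$z<z'\ \text{ and }\ H(z')\le\theta_{z'}\quad\text{imply}\quad H(z)<\theta_z.\tag{9}$$

Indeed, consider the leading digit in which $H(z)$ and $H(z')$ differ. Since $z$ and $z'$ are comparable, they share their blocks, and hence their coins, down to and including this digit. This gives (9).

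By (9), the set $Y$ consisting of $s$ and the vertices $v\in Q$ with $H(v)\le\theta_v$ is closed. By (8), its cut contains $e$ with probability at most $x_e+\varepsilon\zeta$. Call a piece $z$, and its arc, *selected* if $H(z)=\theta_z$. By (9), a selected arc lies in the cut and has only one selected piece. So $e$ is selected with probability $m_e/M$.

Call the arcs in a fixed order. The context $X_e$ consists of $X$ and samples of the earlier selected arcs, conditioned on $e$ being selected. To sample it, choose a uniform piece of $e$, set the coins above that piece so that it is selected, and toss the other coins.

The routine returns the sum of independent samples $R_e$ of the selected arcs and the defaults of the other arcs in the cut. By telescoping, the expected gain of the selected samples over $X$ is

$$G:=\sum_e\frac{m_e}M\gamma_e\le\gamma .$$

Since $m_e/M\ge(1-\varepsilon)x_e$, the mean cost satisfies

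$$\bar c\le\sum_e\frac{m_e}M\bar c_e+\varepsilon\sum_e(x_e+\zeta)d_e.\tag{10}$$

*Gains of blocks.* Draw $X$, all the coins, and one sample $R_e$ for each arc. Let $V_B$ be the union of the samples belonging to those pieces of $B$ that would be selected if the coins strictly above $B$ led to $B$. Let $V_B^+$ be the union of $V_{B'}$ over the children $B'$ of $B$. Let $X_B$ be the union of $X$ and of $V^+_{B''}$ over the strict ancestors $B''$ of $B$. For blocks of positive level put $F_B:=\mathbb E f(V_B^+\mid X_B)$. We claim that

$$\sum_{B\text{ of level }j}\frac{2^j}MF_B\le2G\qquad(1\le j\le T).\tag{11}$$

Order the blocks of level $j$. Reset the coins strictly above $B$ so that they lead to $B$. Let $X'_B$ consist of $X$ and the samples of the pieces then selected in earlier blocks. Each such piece lies in a child, not containing $B$, of a strict ancestor of $B$. Hence $X'_B\subseteq X_B$.

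The coin of $B$ is independent of $X'_B$, and it chooses $V_B$ as one of two sets whose union is $V_B^+$. Therefore $F_B\le2\,\mathbb Ef(V_B\mid X'_B)$. The event that the coins do lead to $B$ has probability $2^j/M$ and is independent of $(V_B,X'_B)$. Summing $f(V_B\mid X'_B)$ over the blocks for which this event occurs gives the gain of all selected samples. This proves (11).

*The linear function.* For a block $B$ of positive level define a linear form $w_B$ on $\Omega$. If its level is fine, let $w_B(h',\zeta')$ be the sum of $x_e(h')/m_e$ over the pieces on $\Pi_B$, where $e$ is the arc of the piece. Otherwise let $w_B(h',\zeta'):=\zeta'$. Put

$$\Phi(h',\zeta'):=\sum_ex_e(h')(\alpha\gamma_e-\bar c_e)+\sum_Bw_B(h',\zeta')F_B-\varepsilon\sum_e\bigl(x_e(h')+\zeta'\bigr)d_e .$$

In both cases a block of level $j$ has $w_B(\omega)\le\Gamma2^j/M'$. By (7), (10) and (11), and for $M$ large enough,

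$$\Phi(\omega)\le\frac{\alpha+2\Gamma T}{1-\varepsilon}\,G-\bar c+\frac{2\nu}{M'}\sum_e\bar c_e\le\alpha'\gamma-\bar c+\frac\delta2.\tag{12}$$

Now take closed sets $Y_1,\dots,Y_k$ and vectors $\varphi_e$ as in the statement. Independently of everything else, choose a uniform piece $z_e$ on each arc. The context $X_e$ can be realized as a subset of $X_{\{z_e\}}$, by resetting the coins above $z_e$. Telescoping down the tree of blocks and applying (1) gives

$$\sum_ex^*_e\bigl(b(\varphi_e,X)-b(\varphi_e,X_e)\bigr)\le\sum_BF_B\;\mathbb E\,\Bigl\|\sum_{e:\,z_e\in B}x_e^*\varphi_e\Bigr\|_\infty.\tag{13}$$

We show that the last expectation is at most $w_B(\omega^*)$. The norm is at most $1/k$ by hypothesis, which settles the levels that are not fine.

Let $B$ have fine level. Say that $Y_i$ *marks* $z_e$ if $e$ lies in the cut of $Y_i$. The vectors $\varphi_e$ of a single cut sum to at most $\mathbf 1$. So the norm is at most the fraction of the sets $Y_i$ that mark a piece of $B$.

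Every $s$–$t$ path contains exactly one piece marked by $Y_i$. If $Y_i$ marks $z\in B$, take an $s$–$t$ path through the start of $\Pi_B$, then $z$, then the end of $\Pi_B$. Replacing its middle portion by $\Pi_B$ shows that $Y_i$ marks a piece of $\Pi_B$. The expected number of marked pieces on $\Pi_B$, averaged over $i$, is $w_B(\omega^*)$, as required.

Thus (13) gives

$$b\Bigl(\sum_ex_e^*\varphi_e,X\Bigr)\le\sum_ex_e^*\Delta_e(\varphi_e)+\Phi(\omega^*)+\varepsilon\sum_e(x_e^*+1/k)d_e .$$

Combine this with (12), and report an estimate of $\Phi$ that is accurate within $\delta/4$ on $\Omega$. □

## 3. Optimization over totally unimodular polytopes

A *regular space* is the kernel of a totally unimodular matrix. A *signed circuit* of a linear space is a $\{0,\pm1\}$-vector in it with minimal nonempty support. We use the following classical facts [17,19,20].

- A space is regular if and only if each of its vectors of minimal nonempty support is a multiple of a signed circuit.
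- Every vector of a regular space is a nonnegative combination of signed circuits that agree with it in sign. For integer vectors the coefficients can be taken to be integers.
- The supports of the signed circuits are the circuits of a binary matroid. This matroid determines the space up to negating coordinates, and the signs can be found in polynomial time.

We also use Seymour's theorem in the form of Dinitz and Kortsarz [5]; see also [6]. For a regular matroid on $E$ one can compute, in polynomial time, a tree $\mathcal T$ with a matroid at every node. Each of these matroids is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones. Only adjacent nodes share elements, and a shared set is empty, a singleton or a common three-element circuit. The given matroid is obtained by performing the corresponding binary 1-, 2- and 3-sums in any order. Here the cycles of a sum are the symmetric differences of cycles of the summands that avoid the shared set.

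We need a version with signs.

**Lemma 4.** *Let $K\subseteq\mathbb Q^E$ be regular, with tree $\mathcal T$ as above. One can compute regular spaces $K_v$ for the node matroids with the following properties.*

1. *For every subtree $\mathcal S$, the vectors of $\sum_{v\in\mathcal S}K_v$ that vanish on the elements shared within $\mathcal S$ form a regular space $K_{\mathcal S}$. Moreover $K_{\mathcal T}=K$.*
2. *Every signed circuit of $K$ is a sum of signed circuits $Z_v$ of $K_v$, over the nodes $v$ of some subtree. Each $Z_v$ has one nonzero entry on each set it shares within this subtree, and none on its other shared sets.*

**Proof.** Choose signs in each $K_v$ so that $\mathbf 1_S\in K_v$ for all its shared three-element sets $S$. Consider one sum, of regular spaces $K_1,K_2$ sharing $S$. Let $x=x_1+x_2$, with $x_i\in K_i$, have minimal nonempty support among such sums that vanish on $S$. If $|S|=3$, move a multiple of $\mathbf 1_S$ between $x_1$ and $x_2$ so that their median entries on $S$ are zero.

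No signed circuit $Z$ of $K_i$ restricts to $(1,0,-1)$ on $S$. Otherwise the cycle $\operatorname{supp}Z\,\triangle\,S$ would support a vector $Z'\in K_i$ restricting to $(0,1,0)$. Then $Z'-\mathbf 1_S$ would be supported within $\operatorname{supp}Z$ without being a multiple of $Z$.

Hence the circuits in sign-compatible decompositions of $x_1$ and $x_2$ meet $S$ at most once. Pair off those that meet $S$. This writes $x$ as a sign-compatible combination of circuits avoiding $S$ and of sums of two circuits that cancel on one element of $S$. By minimality, $x$ is a multiple of one of these vectors. So the new space is regular, and its signed circuits have the required form.

Conversely, a cycle of the binary sum comes from two cycles that agree on $S$. After adding $S$ to both if necessary, they meet $S$ at most once, and they can be signed so as to cancel there. Thus the new space represents the binary sum.

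Adding one leaf at a time now proves both parts, except that $K_{\mathcal T}$ may differ from $K$ in the signs of some coordinates of $E$. Negate these. □

Lemma 1 handles walks that respect the numbering of the arcs. To handle all orders we repeat arcs, taking care that arcs with large subproblems are repeated seldom.

**Lemma 5.** *One can construct, in time polynomial in $m$, a word over $[m]$ in which each symbol $i$ occurs at most $2i^6$ times and every sequence of distinct symbols is a subsequence.*

**Proof.** Let $r_{-1}:=0$ and $r_k:=2^{2^k}$. Start from the empty word. At stage $k\ge0$, insert into every gap, including the ends, $r_k$ copies of the list of symbols in $(r_{k-1},r_k]$. The subsequence property follows by induction.

After stage $k$ there are at most $\prod_{j=0}^k(r_j^2+1)=(r_k^4-1)/3$ gaps. So a symbol $i$ introduced at stage $k+1$ occurs at most $r_k^4r_{k+1}=r_k^6<i^6$ times. The symbols $1$ and $2$ occur twice. □

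A *circulation* of $K$ is a vector in $K\cap\mathbb N^E$.

**Lemma 6.** *There is $\alpha=O(\log^6N)$ with the following property. Let $K\subseteq\mathbb Q^E$ be regular, let $c(E)=1$ and $f(E)\le16N$, and suppose that some $\{0,1\}$-circulation $O$ has $f(O)\ge4$. Then a $\{0,1\}$-circulation $Z$ with $\alpha f(Z)>c(Z)$ can be found in randomized polynomial time.*

**Proof.** Apply Lemma 4, and write $\equiv$ for congruence modulo $\sum_vK_v$. Root $\mathcal T$, and let $|v|$ be the number of nodes in the subtree of $v$. At each inner node call one largest child *heavy* and the others *light*. A *type* on a shared set is zero or a signed unit vector, so there are at most seven types.

*Labels.* The subproblems are named by labels of three kinds. Each label has a *target* vector and a *zone* contained in $E$.

- An *element label* $e\in E$ has target $\mathbf 1_e$ and zone $\{e\}$.
- A *path label* $(v,\sigma)$ has a type $\sigma$ on the set that $v$ shares with its parent. Its target is $-\sigma$, and it refers to the whole subtree of $v$.
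- A *node label* $(v,\sigma,\tau)$ has, in addition, a type $\tau$ on the set that $v$ shares with its heavy child. Its target is $-\sigma-\tau$, and it refers to $v$ together with the subtrees of its light children.

A missing parent or child gives the type zero. In the last two cases, the zone consists of the elements of $E$ in the subtree $\mathcal S$ referred to.

The default of $e$ is $\mathbf 1_e$. The default of another label, with target $g$, is a cheapest $R\in\mathbb N^E$ supported in its zone with $R-g\in K_{\mathcal S}$. It is found by linear programming. Labels without a default are discarded. By decomposition into circuits, a default has entries at most $2$, and at most $1$ for a path label.

The *items* of a node $v$ are its element labels and the path labels $(w,\sigma)$ with $w$ a light child and $\sigma\ne0$. Their targets are signed unit vectors on elements of $v$.

*Routines.* Each label receives a routine all of whose outputs are congruent to its target. An element label returns its default. Every other label has a network, whose arcs carry labels or are *blank*. A blank arc always answers zero. If the network has no $s$–$t$ walk, or in the cographic case no closed set, the routine returns the default.

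For a path label $(v,\sigma)$, let $v=v_1,v_2,\dots$ follow the heavy children. The network has source $(0,-\sigma)$, a sink, and vertices $(i,\tau)$ for nonzero types $\tau$ between $v_i$ and $v_{i+1}$. From each vertex $(i-1,-\sigma')$, an arc carrying $(v_i,\sigma',\tau)$ leads to $(i,\tau)$, or to the sink if $\tau=0$. The targets along a source–sink path sum to $-\sigma$. Number the arcs by increasing $i$ and apply Lemma 1.

For a node label $(v,\sigma,\tau)$, call the elements shared with the parent or the heavy child *pinned*. Consider the signed circuits of $K_v$ that equal $\sigma+\tau$ on the pinned elements and whose other entries are targets of items. In each case below, every such circuit is represented by a walk with distinct arcs, or by a cut, that carries exactly these items.

(a) *$K_v$ is the cycle space of a digraph.* Regard a signed unit vector as an arc in the corresponding direction, and let $D_v$ be the digraph formed by the items.

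- If $\sigma+\tau$ is one arc $(a,b)$, use $D_v$ with $s=b$ and $t=a$.
- If it consists of two arcs $(a,b)$ and $(a',b')$, use two copies of $D_v$. Let $s$ be $b$ in the first and $t$ be $a$ in the second, and identify $a'$ in the first with $b'$ in the second.
- If it is zero, use one copy for each vertex $u$, with blank arcs from $s$ to $u$ and from $u$ to $t$ in that copy.

(b) *The node comes from $R_{10}$.* Its circuits have at most six elements. Take as vertices the classes modulo $K_v$ of sums of at most six signed unit vectors. There are $O(1)$ such classes. An item of target $g$ joins $y$ to $y+g$ whenever both are vertices. Put $s=0$ and $t=-\sigma-\tau$.

In cases (a) and (b), list the arcs carrying labels $(w,\cdot)$ by nonincreasing $|w|$, followed by the other arcs. Replace them by parallel copies numbered according to the word of Lemma 5, and apply Lemma 1.

(c) *$K_v$ consists of the vectors $(y_u-y_{u'})_{e=(u,u')}$ given by vertex potentials $y$ of a digraph.* Start with the vertices of this digraph and new terminals $s,t$.

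- For each unpinned $e=(u,u')$, add a vertex $z_e$ and arcs $(u,z_e)$ and $(u',z_e)$. They carry the items with targets $\mathbf 1_e$ and $-\mathbf 1_e$, respectively. If an item does not exist, use blank arcs in both directions in its place.
- For each pinned $e$ on which $\sigma+\tau$ vanishes, join its ends by blank arcs in both directions.
- For each arc $(a,b)$ of $\sigma+\tau$, add blank arcs $(a,s)$ and $(t,b)$.

Add blank arcs from $s$ to all vertices and from all vertices to $t$, and contract the strong components. The indicator $y$ of a closed set has potential differences $\sigma+\tau$ on the pinned elements. The targets in its cut sum to its remaining potential differences, and hence to a vector congruent to $-\sigma-\tau$. A circuit of the kind considered comes from a $\{0,1\}$-potential, which extends to a closed set by $y_{z_e}:=\min(y_u,y_{u'})$. Apply Lemma 3.

*Size.* Give every arc its own copy of the routine it carries, recursively, and call these copies *instances*. Start with one *root* instance for each label $(v,0)$. A chain of calls passes to a light child every two steps, so it has at most $D:=2\lfloor\log_2|\mathcal T|\rfloor+2$ steps.

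In a node network other than those of labels $(v,0,0)$, each light child $w$ appears on $O(1)$ arcs before Lemma 5 is applied. These arcs have positions $O(|v|/|w|)$ in the sorted list. So an instance of a path label at $v_1$ creates, through its node labels, $O((|v_1|/|w|)^6)$ instances of path labels at $w$. Along a chain, these bounds multiply to at most $2^{O(D)}|\mathcal T|^6$. Labels $(v,0,0)$ are called only by roots and contribute one further polynomial factor.

Hence there are polynomially many instances. Drawing a context or an output uses each instance at most once, so all samplers run in polynomial time and all answers have polynomial cost.

Put $\varepsilon:=1/(300D)$. Give element labels rate $1$, and apply (2) once for each level of the call tree. The largest rate is $\alpha=O(D\varepsilon^{-1}\log^4N)=O(\log^6N)$. Raising a rate only lowers a deficit, so arcs of different heights cause no difficulty.

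*Comparison with $O$.* Split $O$ into at most $N$ disjoint nonnegative circuits. By Lemma 4, each circuit gives a tree of *occurrences* of labels. Its root is $(v,0)$, where $v$ is the highest node that the circuit uses. The children of a path label are the node labels that the circuit uses along the heavy path. The children of a node label are the items of $Z_v$. Each element of $O$ occurs exactly once.

Let $n_\ell\le N$ be the number of occurrences of the label $\ell$. Put $\varphi_e:=\mathbf 1_e$ for $e\in O$, and give blank arcs the vector zero. For any other label with $n_\ell>0$, let $\varphi_\ell$ be the average, over its occurrences, of the sum of the vectors of their children.

Consider a set of labels that contains all element labels and is closed under taking children. Sum the equations defining $n_\ell\varphi_\ell$ over this set. Every occurrence whose parent is in the set cancels. So the vectors of the topmost occurrences in the set sum to $\mathbf 1_O$. Apply this to all labels, and then to $\ell$ together with all labels of smaller height. We obtain

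$$\sum_{\ell\text{ root}}n_\ell\varphi_\ell=\mathbf 1_O,\qquad n_\ell\varphi_\ell\le\mathbf 1_O\ \text{ for every }\ell.\tag{14}$$

Let $I$ be an instance of an occurring label $\ell$, and write $\Delta_I$ for its deficit on $\varphi_\ell$. For an element label, $\Delta_I\le c_e$. Otherwise (14) allows us to apply Lemma 1 to each occurrence and average, or to apply Lemma 3 to the list of the $k=n_\ell$ closed sets. Either way, $\Delta_I$ is bounded by error terms plus a nonnegative combination of the deficits of the instances called by $I$. The coefficients depend only on the occurrences, and not on the contexts or the guesses $\omega$.

Give a root instance of $\ell$ weight $n_\ell$, and pass weights down by multiplying by these coefficients. By induction from the roots, the instances of any label $\ell$ have total weight $n_\ell$. Sum the inequalities with these weights. The deficits of all other instances cancel, leaving those of the roots, and the cost terms are bounded as follows.

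- The element labels contribute at most $c(O)\le1$.
- The default of an occurrence costs no more than the elements of $O$ below it. So the terms $\varepsilon d_e$ contribute at most $\varepsilon D$.
- For one label in case (c), the term $(\varepsilon/k)\sum_ed_e$ contributes at most $6\varepsilon$ times the cost of its zone. There are at most $49$ node labels per node, and an element lies in the node-label zones of at most $D$ nodes. The total is at most $294\varepsilon D$.

These sum to at most $2$. Call the roots with the empty context. By (14), $\sum_{\ell\text{ root}}n_\ell\, b(\varphi_\ell,\emptyset)=f(O)\ge4$. Denoting the weights by $w_I\le N$, we conclude that

$$\sum_{\ell\text{ root}}n_\ell(\alpha\gamma_\ell-\bar c_\ell)\ge2-\delta\sum_Iw_I-\sum_{I\text{ of case (c)}}w_I\bigl(\Phi_I(\omega_I^*)-\Phi_I(\omega_I)\bigr).\tag{15}$$

*Correcting the guesses.* Run the entire collection of instances for a number of rounds. After each round, every instance of case (c) updates its guess $\omega_I$ by a projected gradient step on $\Phi_I$. All guesses are updated in this one loop, so their convergence times do not multiply.

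We use Zinkevich's bound [22]. For any $r$ linear functions with gradients of norm at most $g$, on a convex set of diameter $a$, these steps make the average of $\Phi(\omega^*)-\Phi(\omega)$ at most $O(ga/\sqrt r)$, for every fixed $\omega^*$. The iterates may be rounded up to a fine grid, which preserves membership in $\Omega$.

The points $\omega_I^*$ and weights $w_I$ are the same in every round. Take $\delta$ to be a sufficiently small inverse polynomial, and then take sufficiently many, but polynomially many, rounds. The right-hand side of (15) then averages at least $1$. So in some round some root has $\alpha\gamma-\bar c\ge1/N$.

The outputs $R$ of this root are circulations, and $\alpha f(R)-c(R)\le16\alpha N$ always holds. Hence an output satisfies $\alpha f(R)>c(R)$ with probability at least $1/(16\alpha N^2)$. Sampling from every root in every round finds such an $R$. Decompose it into nonnegative circuits. Since $f$ is subadditive, one of them is as required. □

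Multiplicative cost updates, as used for submodular packing in [1], now give the main result.

**Theorem 1.** *Let $U$ be a totally unimodular matrix with $N\ge2$ columns, let $u$ be an integer vector, and let $f$ be a nonnegative monotone submodular function on $[N]$ with rational values, presented by an evaluation oracle. There is a randomized algorithm that either asserts that $\{x\in\{0,1\}^N:Ux\le u\}$ is empty, or finds a point of this set whose value is within a factor $O(\log^6N)$ of the maximum with probability at least $2/3$. Its running time is polynomial in the input size and the encoding length of the values of $f$.*

**Proof.** We may assume that $f(\emptyset)=0$, that $u\le N\mathbf 1$, and that the rows of $U$ are distinct. By Heller's bound there are then $O(N^2)$ rows [17]. Write each slack as a sum of $2N$ binary variables that $f$ ignores. This gives a totally unimodular system of equations in polynomially many binary variables. Denote their set by $E$ and their number again by $N$.

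Find a solution $x^0$ by linear programming, or detect that there is none. Negate the columns in its support, and let $K$ be the kernel of the resulting matrix. The solutions are exactly the sets $x^0\triangle z$, where $z$ is a $\{0,1\}$-circulation of $K$. Moreover,

$$f(z\setminus x^0)\le f(x^0\triangle z)\le f(x^0)+f(z\setminus x^0).$$

It therefore suffices to approximate the monotone submodular function $z\mapsto f(z\setminus x^0)$ over $\{0,1\}$-circulations, and to return the better of $x^0$ and $x^0\triangle z$. Rename this function $f$, and let $O$ be optimal for it.

Delete the elements that lie in no circulation. Each remaining element lies in a $\{0,1\}$-circulation, so $f(O)\le f(E)\le Nf(O)$. The case $f(E)=0$ is trivial. By trying $O(\log N)$ scalings of $f$, we may assume that $8\le f(O)<16$.

Maintain a list of $\{0,1\}$-circulations, initially empty. Let $X$ be their union, let $l_e$ be the number of them containing $e$, and put $P:=\sum_e2^{l_e}$. While $f(X)<4$ we have $f(O\mid X)\ge4$. Apply Lemma 6 to $f(\cdot\mid X)$ and $c_e:=2^{l_e}/P$, and append the circulation $Z$ that it finds.

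Each step enlarges $X$, so there are at most $N$ steps. Each step multiplies $P$ by $1+c(Z)\le\exp(\alpha f(Z\mid X))$. At the end $f(X)\ge4$ and

$$k:=\max_el_e\le\log_2P\le\log_2N+2\alpha f(X).$$

By the integer decomposition theorem of Baum and Trotter [17, Theorem 19.4], the circulation $(l_e)$ splits into $k$ circulations with entries in $\{0,1\}$. They can be found by linear programming. One of them has value at least $f(X)/k\ge4/(\log_2N+8\alpha)$. Since $f(O)<16$, the theorem follows. □

## 4. Approximation over shape sets

We now return to the two statements of Section 1.

**Proof of Proposition 1.** For part 1 we follow the connection between orienteering, matchings and group Steiner trees used in [3,4]. The group Steiner problem on a rooted tree asks for a cheapest rooted subtree meeting each of $r$ given vertex sets, the groups. Under our hypothesis it has no $\log^{2-\varepsilon}z$-approximation for any fixed $\varepsilon>0$, where $z$ is the input size [11]. At the loss of a constant factor, the costs may be taken to be polynomially bounded integers.

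Fix a budget and scan the tree in preorder. At each vertex, either skip its subtree or pay for its parent edge and enter it. The pairs (next vertex, amount spent) form an acyclic digraph whose $s$–$t$ paths are the rooted subtrees within the budget. Subdivide the entering arcs, so that each group containing the entered vertex is carried by an arc of its own.

Form a bipartite graph with a left copy of each vertex but $t$ and a right copy of each vertex but $s$. Give it an edge for each arc, and an edge joining the two copies of each nonterminal vertex. Its perfect matchings correspond to the $s$–$t$ paths. Let $n$ be the size of each side, padded so that $n\ge r$.

Take the edges as parts, let $U$ be the vertex–edge incidence matrix, and let $u=\mathbf 1$. The rows of $a(U)$ form two laminar families, so it is totally unimodular. The admissible shapes are the perfect matchings. Put $W_{j,e}=1$ if edge $e$ carries group $j$, and $W_{j,e}=0$ otherwise. The best value of a shape is then the number of groups met by its subtree.

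Apply a $\rho$-approximation repeatedly to the groups not yet met, and try every budget. This gives an $O(\rho\log r)$-approximation for the group Steiner problem, which proves part 1.

For part 2 we use label cover. An instance of size $z$ consists of a bipartite graph, a set of labels, and a nonempty set of allowed label pairs for every edge. Fix $\varepsilon'\in(0,1)$ and put $g:=2^{\log_2^{1-\varepsilon'}z}\le z$. By the PCP theorem and parallel repetition [14], our hypothesis rules out distinguishing satisfiable instances from those in which every labeling satisfies less than a $1/g^2$ fraction of the edges.

Let $P$ be the product of one simplex for each vertex, indexed by its labels, and one simplex for each edge, indexed by its allowed pairs. For $\xi\in P$, let $B\xi$ list the differences between the weight of a label at a vertex and the total weight of the pairs using that label on an incident edge. These differences lie in $[-1,1]$. Consider the polytope

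$$t_i\ge0,\qquad\sum_{i=1}^zt_i=z,\qquad\xi^i\in t_iP,\qquad y^i=\mathbf 1+\tfrac1zB\xi^i\qquad(i=1,\dots,z).$$

It has an explicit linear description, and all its coordinates are nonnegative. At a vertex, one $t_i$ equals $z$ and $\xi^i$ is $z$ times a vertex of $P$. Hence all its vertices are integer. Append a slack coordinate that makes the coordinate sum a polynomially bounded integer $n$. The integer points form a convex shape set $\Lambda$ whose convex hull is this polytope.

Let element $i\le z$ earn $1$ in the part with size $t_i$, and let all other profits be zero. The best value of a shape is the number of indices with $t_i\ge1$. In a satisfiable instance we can take all $t_i=1$, and the optimum is $z$.

In any instance, if $0<t_i<z$, then integrality of $y^i$ forces $B\xi^i=0$. Each vertex then has at most $t_i$ labels of positive weight, and each edge allows a pair of such labels. Choosing among them uniformly satisfies each edge with probability at least $1/t_i^2$. So in an instance of the second kind every nonzero $t_i$ is at least $g$, and the optimum is at most $z/g$. Since $np$ is polynomial in $z$, taking $\varepsilon'<\varepsilon$ proves part 2. □

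**Proof of Corollary 1.** Give each part $k$ a set of $n$ slots, with binary variables $x_{k,1},\dots,x_{k,n}$, and substitute $\lambda_k=\sum_ix_{k,i}$. This only repeats columns of $a(U)$, so the system remains totally unimodular.

For a set $X$ of slots, let $f(X)$ be the maximum weight of a matching of elements to slots of $X$, where element $j$ earns $W_{j,k}$ in a slot of part $k$. This assignment valuation is monotone and submodular [9], and it can be evaluated in polynomial time. A feasible $X$ has exactly $n$ slots. Since $W\ge0$, an optimal matching may be taken to be perfect, so $f(X)$ is the best value of a partition with the corresponding shape. Apply Theorem 1 with $N=np$, and read the partition from the matching. □

## References

[1] Y. Azar, I. Gamzu, Efficient submodular function maximization under linear packing constraints, Proc. ICALP, 2012, pp. 38–50.

[2] S. Bruggmann, R. Zenklusen, Submodular maximization through the lens of linear programming, arXiv:1711.11316.

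[3] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, Proc. FOCS, 2005, pp. 245–253.

[4] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen, Submodular maximization over bipartite perfect matchings and matroid intersection bases, arXiv:2609.21696.

[5] M. Dinitz, G. Kortsarz, Matroid secretary for regular and decomposable matroids, SIAM J. Comput. 43 (2014) 1807–1830.

[6] F.V. Fomin, P.A. Golovach, D. Lokshtanov, S. Saurabh, Covering vectors by spaces: regular matroids, arXiv:1710.02300.

[7] J. Fox, A bipartite analogue of Dilworth's theorem, Order 23 (2006) 197–209.

[8] N. Garg, G. Konjevod, R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (2000) 66–84.

[9] L.S. Shapley, Complements and substitutes in the optimal assignment problem, Naval Res. Logist. Quart. 9 (1962) 45–48.

[10] Group Steiner tree and directed submodular orienteering, preprint, arXiv:2612.31745.

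[11] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, Proc. STOC, 2003, pp. 585–594.

[12] F.K. Hwang, S. Onn, U.G. Rothblum, A polynomial time algorithm for shaped partition problems, SIAM J. Optim. 10 (1999) 70–81.

[13] F.K. Hwang, S. Onn, U.G. Rothblum, Linear-shaped partition problems, Oper. Res. Lett. 26 (2000) 159–163.

[14] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[15] L. Rohwedder, Approximating submodular orienteering via rooted subgraph decomposition, arXiv:2611.03212.

[16] L. Rohwedder, R. Zenklusen, Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering, arXiv:2609.15539.

[17] A. Schrijver, Theory of Linear and Integer Programming, Wiley, New York, 1986.

[18] P.D. Seymour, Decomposition of regular matroids, J. Combin. Theory Ser. B 28 (1980) 305–359.

[19] K. Truemper, Matroid Decomposition, Academic Press, Boston, 1992.

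[20] W.T. Tutte, Lectures on matroids, J. Res. Nat. Bur. Standards 69B (1965) 1–47.

[21] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.

[22] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, Proc. ICML, 2003, pp. 928–936.
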